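# Adapting Beyond Size: On the Minimax Cost of Selecting Noisy Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A target concept can be learned from few input/output pairs by composing gates fitted in a source domain. Existing oracle inequalities for this problem charge for every gate of the comparator circuit. We replace this count by an *effective size*, which discounts gates whose values rarely reach the output. Our learner, Sketch-AD, competes with every circuit, with leading constant one and high probability, at a cost proportional to effective size divided by the target sample size $n$. If gates have at most $c$ arguments and read each with probability at most $r\le 1/c$, it competes with all circuits of all sizes at rate $\widetilde{\mathcal O}(n^{-(1-s/2)})$, where $s=\log c/\log(1/r)$. When there are at least as many inputs as target samples, we prove matching lower bounds for every circuit size on both sides of $r=1/c$. Adaptation that is uniform over libraries and sizes is therefore possible exactly when $cr\le1$. Over large vocabularies, the same transition occurs for noisy maximum and minimum gates.

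## 1 Introduction

Prediction rules learned in one domain can serve as the steps of a computation in another. When the arrangement of these steps is unknown, target samples must pay for finding it. How much they must pay determines which computations can be learned from few examples.

*Adapting, Fast and Slow* (Anonymous, 2026; henceforth AFS) answers this question in terms of circuit size. Its main result, Theorem 4.1, concerns a library of $d$ gates. It shows that the selector Circuit-AD competes with a circuit of $k$ gates and $L$ positions at cost $\mathcal O(\sqrt{k\log(dL)/n})$. Known aggregation results reduce this to $\mathcal O(k\log(dL)/n)$ (van der Hoeven et al., 2023), the strongest earlier rate we know for the problem. Both bounds are vacuous once $k$ exceeds $n$.

Noise suggests that size is too coarse a measure. A gate that outputs a random value has ignored its arguments, so one execution may use little of a large circuit. Rarely used gates cannot simply be deleted, because together they may have a substantial effect. We show that they can be *sampled*, and that sampling attains the optimal rate. Appendix C discusses the earlier work behind this approach. Our contributions are:

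1. **An oracle inequality with effective size.** For every library and target distribution, Sketch-AD pays for the comparator's effective size. This never exceeds its number of gates and can remain bounded as that number grows (Sections 3 and 4).
2. **Adaptation without a size bound.** When $cr\le1$, the selection cost decreases polynomially in $n$, uniformly over all circuits. When $cr<1$, the source estimation term is also free of size (Section 4).
3. **Minimax rates and a threshold.** With $M\ge n$ inputs and $\Lambda=(\log M)/n$, the minimax risk over $k$-gate circuits has order $\min\{k\Lambda,\Lambda^{1-s/2}\}$ for $cr<1$, and order $\min\{k\Lambda,1\}$ for $cr>1$ (Section 5).

## 2 Circuits, Concepts, and Risk

We use the outcome-supervised setting of AFS. Values lie in $\mathcal V=\{0,\dots,q-1\}$, with $q\ge2$. The library contains $d$ *gates* $\hat P_1,\dots,\hat P_d$. Each is a conditional distribution on $\mathcal V$ with at most $c$ ordered arguments, where $c\ge2$. Each has *floor* $\epsilon>0$, meaning that all its probabilities are at least $\epsilon$. The gates are fitted on source data, on which we condition throughout.

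A *circuit* $C$ has $M$ input positions followed by $|C|\ge1$ gate positions, so $L=M+|C|$. Every gate position is assigned a library gate and an ordered list of earlier positions as parents. Gates use independent randomness. The law of the last position given the inputs is the predictor $\hat\mu_C(y\mid\mathbf x)$. Our upper bounds allow a parent list to repeat a position, and our lower bounds use no repetitions.

The learner receives $n$ independent pairs $(\mathbf X_t,Y_t)$ from an arbitrary target distribution $P^\star$. Its conditional $P^\star(y\mid\mathbf x)$ is the target *concept*. Risk and excess risk are
$$\mathcal R(\mu)=\mathbb E[-\log\mu(Y\mid\mathbf X)],\qquad \mathcal E(\mu)=\mathbb E_{\mathbf X}D_{\rm KL}\big(P^\star(\cdot\mid\mathbf X)\,\|\,\mu(\cdot\mid\mathbf X)\big).$$
Their difference does not depend on $\mu$. We set
$$B=\log\frac2\epsilon,\qquad \lambda=\frac1n\log\frac{4d(M+n)^c}{\epsilon},\qquad \tau=\min\{1,\epsilon\sqrt\lambda\}.\tag{1}$$
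Informal statements hide constants depending on $q$, $c$, $\epsilon$, the confidence level, and the reading rate defined next.

## 3 The Effective Size of a Circuit

### 3.1 Reading rules

**Definition 3.1 (Reading rule).** A reading rule for a gate is a decomposition
$$\hat P(y\mid\mathbf v)=\sum_J\gamma_J\,P_J(y\mid\mathbf v_J).$$
Here $J$ ranges over subsets of argument slots, $\gamma$ is a probability distribution, and each $P_J$ is a conditional distribution. Thus the gate draws $J$ and *reads* only those slots. We fix one rule per gate. The library has *reading rate* $r\in(0,1)$ if every slot of every gate is read with probability at most $r$.

This places no new assumption on the library. A gate with floor $\epsilon$ can output a uniform value with probability $q\epsilon$ and read all its arguments otherwise, giving rate $1-q\epsilon$. An operation whose result is replaced by a uniform value with probability $p$ has rate $1-p$.

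**Definition 3.2 (Effective size).** Draw the read sets independently at all gates of $C$. A gate is *reached* if it is the output or is read by a reached gate. Let $\pi_i$ be the probability that gate $i$ is reached. The effective size is
$$\kappa(C)=\sum_i\min\{1,\pi_i/\tau\}.\tag{2}$$

We always have $1\le\kappa(C)\le|C|$. A gate counts in full only if it is reached with probability at least $\tau$, which is roughly $n^{-1/2}$.

**Example 3.3.** Consider the GCD circuit of AFS with replacement probability $p$. An iteration cuts off all earlier ones when its maximum and minimum are both replaced. Hence $\pi_i\le(1-p^2)^j$ for a gate followed by $j$ iterations, and $\kappa(C)=\mathcal O(p^{-2}\log(e/\tau))$ for any number of iterations. For a complete binary tree with $p=3/4$, we have $\kappa(C)=\mathcal O(\tau^{-1/2})$ at every depth.

### 3.2 Source estimation

The same probabilities control how errors in the fitted gates accumulate.

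**Proposition 3.4 (Source estimation).** *Suppose the target concept is computed by $C$ with each fitted gate replaced by a true conditional. Suppose the KL divergence from each of these conditionals to its fitted gate is at most $a$ at every argument tuple. Then*
$$\mathcal E(\hat\mu_C)\le a\min\Big\{|C|,\ \epsilon^{-1}\Big(\sum_i\pi_i\Big)^2\Big\}.$$
*If $cr<1$, then $\sum_i\pi_i\le1/(1-cr)$.*

The first term in the minimum is the bound of AFS, Theorem 3.4. Appendix A.6 proves the second.

## 4 Circuit Adaptation by Sampling

### 4.1 Candidates and aggregation

A random *seed* $\omega$ fixes the noise of a circuit and turns it into a deterministic function $f_{C,\omega}:\mathcal V^M\to\mathcal V$. The seed is consumed in the order in which a backward search from the output reaches gates. Consequently, $f_{C,\omega}$ can be recovered from the reached part of $C$ alone. Appendix A.2 gives the construction.

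Write $\mathbf e(y)$ for the point mass at $y$. Write $[\,\cdot\,]$ for Euclidean projection onto the probability vectors with floor $\epsilon/2$. Sketch-AD has two types of candidates.

A candidate of the first type is indexed by two circuits and $m=\lceil1/\tau\rceil$ seeds:
$$g(\cdot\mid\mathbf x)=\Big[\hat\mu_{C_1}(\cdot\mid\mathbf x)+\frac1m\sum_{j=1}^m\Big(\mathbf e(f_{C_2,\omega_j}(\mathbf x))-\mathbf e(f_{C_1,\omega_j}(\mathbf x))\Big)\Big].\tag{3}$$
In the analysis, $C_1$ contains the frequently reached gates of the comparator. The circuit $C_2$ adds the gates reached by the $m$ seeds.

The second type handles the boundary $cr=1$. Let $d_0=q^{q^c}$, let $\lambda_0$ be $\lambda$ with $d_0$ in place of $d$, and put $m_0=\lceil1/(\epsilon\sqrt{\lambda_0})\rceil$. A *deterministic circuit* uses arbitrary maps $\mathcal V^c\to\mathcal V$ as gates. Any $m_0$ such circuits give the candidate
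$$g(\cdot\mid\mathbf x)=\Big[\frac1{m_0}\sum_{j=1}^{m_0}\mathbf e(D_j(\mathbf x))\Big].\tag{4}$$

There are at most $(d(M+k)^c)^k$ circuits with $k$ gates. We can therefore fix a probability distribution $w$ on circuits with
$$w(C)\ge\big(2d(M+|C|)^c\big)^{-|C|},\tag{5}$$
and likewise on deterministic circuits, with $d_0$ in place of $d$. The prior $W_1$ picks each type with probability $1/2$, then draws its circuits and seeds independently.

Writing $\theta$ for a candidate's index, Sketch-AD applies the midpoint exponential weights of van der Hoeven et al. (2023):
$$p_t=\int g_\theta\,dW_t(\theta),\qquad \frac{dW_{t+1}}{dW_t}(\theta)=\frac12+\frac{g_\theta(Y_t\mid\mathbf X_t)}{2p_t(Y_t\mid\mathbf X_t)},\qquad \hat\mu=\frac1n\sum_{t=1}^np_t.\tag{6}$$
It needs neither a size bound nor a confidence level.

### 4.2 Oracle comparison

**Theorem 4.1 (Sketch-AD oracle comparison, informal).** *With high probability, simultaneously for all circuits $C$,*
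$$\mathcal E(\hat\mu)\le\mathcal E(\hat\mu_C)+\mathcal O\big(\kappa(C)\,\lambda\big).$$
*If $cr\le1$ and $s=\log c/\log(1/r)$, then also*
$$\mathcal E(\hat\mu)\le\inf_C\mathcal E(\hat\mu_C)+\mathcal O\big(\lambda^{1-s/2}\big),$$
*where the infimum is over circuits of every size.*

Theorem A.1 gives explicit constants. The comparator may have any depth and may reuse intermediate values freely. The target need not be computed by a circuit.

**Corollary 4.2 (Size-free transport, informal).** *Under the hypotheses of Proposition 3.4, if $cr<1$, then with high probability $\mathcal E(\hat\mu)=\mathcal O(a+\lambda^{1-s/2})$.*

Both terms grow with $L$ in Corollary 4.2 of AFS. Here neither does.

**Why sampling matters.** One could instead cut the comparator at depth $h$ and apply a known aggregation bound. This retains $\mathcal O(c^h)$ gates and changes the output law by at most $(cr)^h$ in total variation. Even for an exact comparator, the resulting bound is $c^h\lambda+(cr)^{2h}$. Its minimum has order $\lambda^{2(1-s)/(2-s)}$. That exponent is smaller than $1-s/2$ for every $s\in(0,1)$. As $s\to1$, it tends to zero, while ours tends to $1/2$.

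## 5 Minimax Rates and the Noise Threshold

For a fixed library and $k\in\{1,2,\dots,\infty\}$, define
$$\mathfrak R_k=\inf_{\hat\mu}\ \sup_{P^\star}\ \mathbb E\,\mathcal E(\hat\mu).$$
The infimum covers all learners. The supremum covers all input distributions and all concepts $\hat\mu_C$ with $|C|\le k$. The gates are exact here, so $\mathfrak R_k$ isolates the cost of selection. We work in the few-shot regime $n_0\le n\le M\le e^n$, for a constant $n_0$, and put $\Lambda=(\log M)/n$.

**Theorem 5.1 (Minimax selection cost, informal).** *Fix $c,q\ge2$, $d\ge3$, $r\in(0,1)$, and a sufficiently small floor $\epsilon$. The supremum of $\mathfrak R_k$ over libraries with these parameters has order*
$$\begin{cases}\min\{k\Lambda,\ \Lambda^{1-s/2}\},&cr<1,\\[2pt] \min\{k\Lambda,\ 1\},&cr>1.\end{cases}$$
*For $cr=1$, every such library has $\mathfrak R_\infty=\mathcal O(\sqrt\Lambda)$.*

No logarithmic factors are hidden. The transition is discontinuous: the exponent of $\mathfrak R_\infty$ is at least $1/2$ up to and including the threshold, and zero beyond it.

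The transition also appears for two operations from the arithmetic library of AFS.

**Corollary 5.2 (Noisy maximum and minimum).** *Let the library consist of the two-argument maximum and minimum, each replaced by a uniform value with probability $p\in(0,1)$.*

- *If $p<1/2$ and $q\ge q_0(p)$, then $\mathfrak R_k\asymp\min\{k\Lambda,1\}$.*
- *If $p\ge1/2$, put $s=\log2/\log\frac1{1-p}$. Then $\mathfrak R_\infty\lesssim\Lambda^{1-s/2}$ for every $q$. For each $\eta>0$ and $q\ge q_0(p,\eta)$, we have $\mathfrak R_\infty\gtrsim\Lambda^{1-s/2+\eta}$.*

Appendix B proves both statements.

## 6 Conclusions

The cost of selecting a composition is controlled by how often its gates reach the output. Frequently reached gates are described in full, and a sample represents the others. For $cr\le1$, this gives a polynomial rate over all compositions at once. For $cr>1$, some libraries can correct their own noise with constant overhead, and every gate must be paid for in the worst case. Finding the exact exponent of each individual library remains open.

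# Supplementary Material

## A Upper bounds: full statements and proofs

**Theorem A.1 (Sketch-AD).** *For every library, target distribution, and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\mu)\le\mathcal E(\hat\mu_C)+\Gamma+\frac{4B\log(1/\delta)}n\tag{7}$$
*simultaneously for all circuits $C$ and each applicable choice of $\Gamma$:*

*(a) $\Gamma=12\lambda\,\kappa(C)$;*

*(b) $\Gamma=36\,\epsilon^{-s}\lambda^{1-s/2}/(1-cr)$, if $cr<1$;*

*(c) $\Gamma=20\sqrt{\lambda_0}/\epsilon$, if $cr\le1$;*

*(d) $\Gamma=\big(\log4+4|C|\log(2d(M+|C|)^c)\big)/n$.*

Part (d) is the known size-based rate, included to show that Sketch-AD retains it. Part (c) does not depend on the number of library gates.

It suffices to prove (7) for one $C$ and one $\Gamma$ at a time. Indeed, the right-hand sides are deterministic. We may take a sequence of them decreasing to their infimum and use continuity of probability. We also note that every candidate has risk in $[0,B]$, and that $\mathcal E(\hat\mu)\le B$.

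### A.1 Aggregation and projection

The first lemma is due to van der Hoeven et al. (2023, Theorem 1 and Proposition 1), up to a numerical constant. We include a proof for log loss.

**Lemma A.2 (Aggregation).** *For any fixed distribution $Q$ on indices, with probability at least $1-\delta$,*
$$\mathcal R(\hat\mu)\le\mathbb E_Q\mathcal R(g_\theta)+\frac{2D_{\rm KL}(Q\|W_1)+4B\log(1/\delta)}n.$$

*Proof.* Put $u_t(\theta)=\log\big(g_\theta(Y_t\mid\mathbf X_t)/p_t(Y_t\mid\mathbf X_t)\big)\in[-B,B]$ and $\psi(u)=\log\frac{1+e^u}2$. By (6), $dW_{n+1}/dW_1=\exp\sum_t\psi(u_t)$. Nonnegativity of $D_{\rm KL}(Q\|W_{n+1})$ gives
$$\sum_t\mathbb E_Q\psi(u_t)\le D_{\rm KL}(Q\|W_1).\tag{8}$$

Let $\eta=1/(2B)<1$. We claim that $e^{-\eta\psi(u)}\le1-\eta u/2$ on $[-B,B]$. The left side is concave for $u\le\log(1/\eta)$, and the right side is its tangent at zero. For larger $u$ the left side is convex, so only $u=B$ remains to be checked. Since $\psi$ is convex, $\psi(0)=0$, and $B\ge\log4$, we have $\psi(B)/B\ge\log(5/2)/\log4>0.6$. The claim follows from $e^{-0.3}<3/4$.

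Let $z_t=\mathcal R(p_t)-\mathbb E_Q\mathcal R(g_\theta)$. This is the conditional mean of $\mathbb E_Qu_t$ given the earlier pairs. Jensen's inequality and the claim yield
$$\mathbb E_{t-1}\,e^{-\eta\mathbb E_Q\psi(u_t)}\le1-\eta z_t/2\le e^{-\eta z_t/2}.$$
Thus $\exp\{\eta\sum_t(z_t/2-\mathbb E_Q\psi(u_t))\}$ has mean at most one. By Markov's inequality and (8), with probability at least $1-\delta$,
$$\sum_tz_t\le2D_{\rm KL}(Q\|W_1)+4B\log(1/\delta).$$
Convexity of $\mathcal R$ completes the proof. □

The next lemma shows that an unbiased approximation costs only its variance, whatever the target is.

**Lemma A.3 (Projection).** *Let the predictor $\mu$ have floor $\epsilon$. For each $\mathbf x$, let $\tilde\mu(\cdot\mid\mathbf x)$ be a random real vector whose coordinates sum to one. Suppose it has mean $\mu(\cdot\mid\mathbf x)$ and $\mathbb E\|\tilde\mu(\cdot\mid\mathbf x)-\mu(\cdot\mid\mathbf x)\|_2^2\le v$. Then $\mathbb E\mathcal R([\tilde\mu])\le\mathcal R(\mu)+4v/\epsilon^2$.*

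*Proof.* Fix $\mathbf x$, and write $\Delta=\tilde\mu-\mu$ and $g=[\tilde\mu]$. The projection is onto a convex set containing $\mu$. Hence $\|g-\mu\|_2$ and $\|g-\tilde\mu\|_2$ are both at most $\|\Delta\|_2$. If $\|\Delta\|_2\le\epsilon/2$, then $g=\tilde\mu$. In every case, therefore, $\|g-\tilde\mu\|_2\le2\|\Delta\|_2^2/\epsilon$. For each $y$,
$$\log\frac{\mu_y}{g_y}\le\frac{\mu_y-g_y}{g_y}=\frac{\mu_y-g_y}{\mu_y}+\frac{(\mu_y-g_y)^2}{\mu_yg_y}\le-\frac{\Delta_y}{\mu_y}+\frac{4\|\Delta\|_2^2}{\epsilon^2}.$$
The linear term has mean zero. Average over $(\mathbf x,y)\sim P^\star$. □

### A.2 Seeds and restrictions

A *local draw* of a gate is a pair $(J,\phi)$. The set $J$ has law $\gamma$. Given $J$, the map $\phi:\mathcal V^J\to\mathcal V$ has independent entries $\phi(\mathbf v_J)\sim P_J(\cdot\mid\mathbf v_J)$. Evaluating a circuit with independent local draws produces the law $\hat\mu_C(\cdot\mid\mathbf x)$ at each input. For every library gate, fix a measurable map that turns a uniform variable on $[0,1]$ into a local draw.

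A seed $\omega$ is a sequence of independent uniform variables. Run a depth-first search from the output of $C$. On first visiting a gate, use the next unused coordinate of $\omega$ to generate its local draw. Then visit its parents in the slots $J$, in slot order. Let $S(C,\omega)$ be the set of visited gates, and let $f_{C,\omega}$ be the function computed by their local draws.

Each newly visited gate receives a coordinate independent of the search so far. The visited set and its draws therefore have the same law as if every gate had drawn in advance. Thus
$$\Pr(i\in S(C,\omega))=\pi_i,\qquad \mathbb E\,\mathbf e(f_{C,\omega}(\mathbf x))=\hat\mu_C(\cdot\mid\mathbf x).\tag{9}$$

Let $A$ be a set of gates containing the output. The *restriction* $C_A$ deletes all other gates, redirects slots that pointed to them to the first input, and renumbers the positions. Then
$$S(C,\omega)\subseteq A\quad\Longrightarrow\quad f_{C_A,\omega}=f_{C,\omega}.\tag{10}$$
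Indeed, the search does not use position numbers and never reads a redirected slot. The two searches agree step by step.

### A.3 Proof of Theorem A.1(a) and (d)

Let $H=\{i:\pi_i\ge\tau\}$, which contains the output, and let $\sigma=\sum_{i\notin H}\pi_i$. Then $\kappa:=\kappa(C)=|H|+\sigma/\tau$. Draw independent seeds $\omega_1,\dots,\omega_m$ and put
$$A=H\cup\bigcup_{j=1}^mS(C,\omega_j).$$
By (9) and $m\le2/\tau$,
$$|H|+\mathbb E|A|\le2|H|+m\sigma\le2\kappa.\tag{11}$$

**Risk.** Consider candidate (3) with $C_1=C_H$ and $C_2=C_A$. By (10), the vector inside the projection equals
$$\hat\mu_{C_H}+\frac1m\sum_{j=1}^m\big(\mathbf e(f_{C,\omega_j})-\mathbf e(f_{C_H,\omega_j})\big).$$
The random set $A$ no longer appears, so the summands are independent. By (9), the vector has mean $\hat\mu_C$.

By (10) again, a summand vanishes unless $S(C,\omega_j)\not\subseteq H$. That event has probability at most $\sigma$, and each summand has squared norm at most two. Lemma A.3 applies with $v=2\sigma/m\le2\sigma\tau$. The candidate's expected risk exceeds $\mathcal R(\hat\mu_C)$ by at most
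$$8\sigma\tau/\epsilon^2\le8\lambda\sigma/\tau\le8\lambda\kappa.$$

**Description cost.** Let $Q$ be the law of this index, except that when $|A|>n$ we replace both circuits by a fixed one-gate circuit. By Markov's inequality and (11), the replacement adds at most $2B\kappa/n$ to the expected risk.

Put $\ell=\log(2d(M+n)^c)$, so that $n\lambda=\ell+B$. Under $Q$, the seeds have their prior law and determine the two circuits. The seeds therefore contribute nothing to the divergence. By (5) and (11),
$$D_{\rm KL}(Q\|W_1)=\log2+\mathbb E\log\frac1{w(C_1)w(C_2)}\le\log2+2\ell\kappa.$$
Since $\log4\le B\le B\kappa$, Lemma A.2 gives (7) with a remainder of at most
$$8\lambda\kappa+\frac{2B\kappa+\log4+4\ell\kappa}n\le12\lambda\kappa.$$

For (d), take $C_1=C_2=C$ and draw the seeds from the prior. The candidate is then $\hat\mu_C$. Apply (5) and Lemma A.2. □

### A.4 Proof of Theorem A.1(b)

At most $c^h$ paths of length $h$ end at the output. The edges of one path enter distinct gates, so all are read with probability at most $r^h$. Thus $\pi_i$ is at most the sum of $r^{\text{length}}$ over paths from $i$ to the output. Using also the subadditivity of $\min\{1,\cdot\}$, we obtain
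$$\sum_i\pi_i\le\frac1{1-cr},\qquad \kappa(C)\le\sum_{h\ge0}c^h\min\{1,r^h/\tau\}.\tag{12}$$
Choose $h_0\ge0$ with $r^{h_0+1}<\tau\le r^{h_0}$. Since $c=r^{-s}$ and $s<1$,
$$\kappa(C)\le2c^{h_0}+\frac{(cr)^{h_0+1}}{\tau(1-cr)}\le\frac{3\tau^{-s}}{1-cr}.$$
If $\tau=\epsilon\sqrt\lambda$, part (a) proves the claim. Otherwise $\epsilon^{-s}\lambda^{1-s/2}\ge\epsilon^{-2}\ge B$, and the claim is trivial. □

### A.5 Proof of Theorem A.1(c)

At $cr=1$, the expected number of reached gates need not be uniformly bounded. The function they compute nevertheless has a short description.

**Lemma A.4 (Compression).** *If $cr\le1$, then $f_{C,\omega}$ is computed by a deterministic circuit whose expected number of gates is at most five.*

*Proof.* Write $S=S(C,\omega)$. For every non-output gate in $S$, choose one edge along which a gate in $S$ reads it. These edges form a tree rooted at the output. Call the other edges read by gates in $S$ *extra*, including all such edges from inputs. Their number is
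$$N=\sum_{i\in S}|J_i|-|S|+1.$$
Suppose all draws are made in advance. The event $i\in S$ depends only on later gates, so it is independent of $J_i$. Since $\mathbb E|J_i|\le cr\le1$, we get $\mathbb EN\le1$.

Mark the output and all gates incident to an extra edge. There are at most $2N+1$ marks. A subtree with no mark computes a constant that is used only by its parent in the tree. Delete each such subtree and substitute the constant into that parent's map.

All leaves of the remaining tree are marked, so at most $2N$ gates have two or more children. Every other unmarked gate has one argument and is used once. Compose its map into the gate that uses it, which does not increase that gate's arity. At most $4N+1$ gates remain. Unused slots can be wired to the first input. □

If $\lambda_0>1$, part (c) follows from $B\le20/\epsilon$. Otherwise $m_0\le3/(2\epsilon\sqrt{\lambda_0})$.

Apply Lemma A.4 to $m_0$ independent seeds, and use the resulting circuits in (4). Their total number of gates $Z$ has mean at most $5m_0$. By (9), Lemma A.3 applies with $\mu=\hat\mu_C$ and $v=1/m_0$.

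When $Z>n$, replace every circuit by a fixed one-gate circuit. This adds at most $5m_0B/n$ to the expected risk. Let $Q$ be the resulting law, and put $\ell_0=n\lambda_0-B$. Because $Q$ is discrete,
$$D_{\rm KL}(Q\|W_1)\le\mathbb E_Q[-\log W_1(\{\theta\})]\le\log2+5m_0\ell_0.$$
Lemma A.2 gives a remainder of at most
$$\frac4{\epsilon^2m_0}+\frac{5m_0B+\log4+10m_0\ell_0}n\le\frac{4\sqrt{\lambda_0}}\epsilon+10m_0\lambda_0\le\frac{20\sqrt{\lambda_0}}\epsilon.\qquad\square$$

### A.6 Proof of Proposition 3.4 and Corollary 4.2

The bound $a|C|$ follows from the KL chain rule and data processing.

For the other bound, let hybrid $i$ use true conditionals at gate positions up to $i$ and fitted gates afterwards. Couple hybrids $i-1$ and $i$ as follows. Use the same values before position $i$, a maximal coupling at $i$, and the same local draws after $i$.

By Pinsker's inequality, the values at $i$ differ with probability at most $\sqrt{a/2}$. The outputs can differ only if, in addition, $i$ is reached. This second event depends only on the later draws, is independent of the first, and has probability $\pi_i$. Summing over hybrids gives, at every input,
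$$\mathrm{TV}\big(P^\star(\cdot\mid\mathbf x),\hat\mu_C(\cdot\mid\mathbf x)\big)\le\sqrt{a/2}\,\sum_i\pi_i.$$
For probability vectors $p,p'$, where $p'$ has floor $\epsilon$, the chi-squared bound gives
$$D_{\rm KL}(p\|p')\le\|p-p'\|_2^2/\epsilon,\qquad \|p-p'\|_2^2\le2\,\mathrm{TV}(p,p')^2.\tag{13}$$
Equations (12) and (13) prove the proposition. Combining it with Theorem A.1(b) gives the full form of Corollary 4.2: with probability at least $1-\delta$,
$$\mathcal E(\hat\mu)\le\frac a{\epsilon(1-cr)^2}+\frac{36\lambda^{1-s/2}}{\epsilon^s(1-cr)}+\frac{4B\log(1/\delta)}n.\qquad\square$$

## B Lower bounds: statements and proofs

Throughout, $\max\{2^{16},c^2\}\le n\le M\le e^n$. Implied constants may depend on $c,q,d,r,\epsilon,\eta$, but not on $M,n,k$. Write $\top=q-1$, and call a position *on* if its value is $\top$. We use the following gates, all of reading rate $r$.

- For $cr<1$, COPY returns each of its $c$ arguments with probability $r$, and a uniform value otherwise. It has floor $\epsilon$ for every $\epsilon\le(1-cr)/q$.
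- For $\epsilon\le(1-r)/q$, the gates $\mathrm{MAX}_c$, $\mathrm{MAX}_2$, and $\mathrm{MIN}_2$ return the indicated function with probability $r$, a uniform value with probability $q\epsilon$, and $0$ otherwise. Subscripts give arities.

A MAX gate is on with probability $\epsilon+r$ if some argument is on, and with probability $\epsilon$ otherwise. The same holds for MIN with "both arguments" in place of "some argument".

**Theorem B.1 (Lower bounds).**

*(a) If $cr<1$, a library containing COPY has $\mathfrak R_k\gtrsim\min\{k\Lambda,\Lambda^{1-s/2}\}$.*

*(b) If $cr\le1$, $\eta>0$, $q\ge q_0(c,r,\eta)$, and $\epsilon=(1-r)/q$, a library containing $\mathrm{MAX}_c$ has $\mathfrak R_\infty\gtrsim\Lambda^{1-s/2+\eta}$.*

*(c) If $cr>1$, there is $\epsilon_0(c,r)>0$ with the following property. For every $q$ and $\epsilon\le\min\{\epsilon_0,(1-r)/q\}$, a library containing $\mathrm{MAX}_c$, $\mathrm{MAX}_2$, and $\mathrm{MIN}_2$ has $\mathfrak R_k\gtrsim\min\{k\Lambda,1\}$.*

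In this regime $\lambda\asymp\lambda_0\asymp\Lambda$. Integrating (7) over $\delta$, and using $\mathcal E(\hat\mu)\le B$, proves the upper bounds of Section 5. Parts (a) and (c) then complete Theorem 5.1. Corollary 5.2 follows from (b) and (c) with $c=2$, $r=1-p$, and $\epsilon=p/q$.

### B.1 Reduction to testing

**Lemma B.2.** *Let $b\ge256$, and let $\mu_\theta$, for $\theta\in\{1,\dots,b\}^m$, be concepts of circuits with at most $k$ gates. Suppose they all agree at one input $\mathbf x_0$. Suppose also that, under an input distribution $\nu$,*
$$\mathbb E_\nu D_{\rm KL}(\mu_\theta\|\mu_{\theta'})\le V,\qquad \mathbb E_\nu\big(\mu_\theta(\top\mid\mathbf X)-\mu_{\theta'}(\top\mid\mathbf X)\big)^2\ge v$$
*whenever $\theta,\theta'$ differ in at least $m/2$ coordinates. Then*
$$\mathfrak R_k\ge\frac{\alpha v}8,\qquad \alpha=\min\Big\{1,\frac{m\log b}{16nV}\Big\}.$$

*Proof.* A Hamming ball of radius $m/2$ contains at most $2^mb^{m/2}$ words. Greedy selection gives a set $\Theta$ with pairwise distances at least $m/2$ and $|\Theta|\ge b^{m/4}\ge4$.

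Use the input distribution $\alpha\nu+(1-\alpha)\delta_{\mathbf x_0}$. The KL divergence between two sample laws indexed by $\Theta$ is at most $n\alpha V\le\frac14\log|\Theta|$. By Fano's inequality, every test has average error probability at least $1/4$.

Given a learner, decode by the member of $\Theta$ whose on-probability is nearest to the learner's in $L^2(\nu)$. When decoding fails, the learner's squared distance from the truth is at least $v/4$. Pinsker's inequality then gives excess risk at least $\alpha v/2$. □

### B.2 Trees and the proof of Theorem B.1(a) and (b)

Take a complete $c$-ary tree of depth $h\ge1$ whose internal vertices are all COPY or all $\mathrm{MAX}_c$. Suppose its number of leaves $m=c^h$ is at most $\sqrt M$. Form $m$ disjoint blocks of $b=\lfloor M/m\rfloor$ inputs, so that $b\ge256$ and $\log b\asymp\log M$. Circuit $\theta$ connects leaf $l$ to input $\theta_l$ of block $l$.

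Let $\nu$ be uniform on $\{0,\top\}^M$, and let $\mathbf x_0$ be the zero input. For every $\theta$, the leaf vector $\mathbf z$ is uniform, and the output law is the same function $F(\mathbf z)$.

**Divergence.** Changing one leaf changes $F$ by at most $r^h$ in total variation, because the entire path from that leaf must be read. The Efron–Stein inequality and (13) give $\mathbb E\|F-\mathbb EF\|_2^2\le mr^{2h}/2$. All hypotheses have the same mean $\mathbb EF$. By the triangle inequality and (13), we may take $V=2mr^{2h}/\epsilon$.

**Separation.** Let
$$\beta_h=\Pr(Y=\top\mid z_l=\top)-\Pr(Y=\top\mid z_l=0),$$
which is the same for all leaves. Encode the inputs as independent signs. The degree-one Fourier coefficient of $\mu_\theta(\top\mid\cdot)$ is $\beta_h/2$ at each selected input and zero elsewhere. By Bessel's inequality, we may take $v=m\beta_h^2/4$.

Whenever the tree has at most $k$ gates, Lemma B.2 now gives
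$$\mathfrak R_k\gtrsim c^h\beta_h^2\min\{1,\Lambda r^{-2h}\}.\tag{14}$$
This holds for every $r$.

Assume now that $cr\le1$. Put $K=\min\{k,\Lambda^{-s/2}\}\ge1$ and $h=\max\{1,\lfloor\log_cK\rfloor\}$. The tree has one gate if $h=1$, and at most $c^h\le k$ gates otherwise. Moreover,
$$K/c\le c^h\le\max\{c,K\}\le\sqrt M,\qquad r^{2h}=(c^h)^{-2/s}\ge r^2\Lambda.$$
Equation (14) becomes
$$\mathfrak R_k\gtrsim K\Lambda\,(\beta_h/r^h)^2.\tag{15}$$
For COPY we have $\beta_h=r^h$, which proves (a).

For $\mathrm{MAX}_c$, define $O(u)=r(1-(1-u)^c)$. The on-probability at height $j$ satisfies $u_0=1/2$ and $u_{j+1}=\epsilon+O(u_j)$. A child affects its parent's on-probability only when its siblings are off. Sibling subtrees are independent, so
$$\beta_h=r^h\prod_{j<h}(1-u_j)^{c-1}.$$
The map $\epsilon+O$ is increasing and strictly concave, positive at $0$, and below $1$ at $1$. Hence $u_j$ converges to its unique fixed point $u_*>0$. Since $cr\le1$, the only fixed point of $O$ is zero. Thus $u_*\to0$ as $q\to\infty$.

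For fixed large $q$, it follows that $\beta_h/r^h\gtrsim(1-2u_*)^{(c-1)h}$. Also $h\le1+\log(1/\Lambda)/(2\log(1/r))$. Therefore $(\beta_h/r^h)^2\gtrsim\Lambda^\eta$ once $q\ge q_0(c,r,\eta)$. Equation (15) with $k=\infty$ proves (b). □

### B.3 Multiplexers and the proof of Theorem B.1(c)

A multiplexer of height $h$ has $2^h$ leaves, each wired to a data input, and $h$ pairs of selector inputs. An *address* turns on exactly one selector in each pair and thereby designates a leaf.

**Lemma B.3 (Linear-size multiplexer).** *If $cr>1$, there are $\epsilon_0,\zeta,K_0>0$, depending only on $c$ and $r$, with the following property. For $\epsilon\le\min\{\epsilon_0,(1-r)/q\}$ and every $h\ge1$, there are a circuit of at most $K_02^h$ MAX and MIN gates and numbers $p_1\ge p_0+\zeta/4$. At every address, its output is on with probability $p_1$ if the designated leaf is on, and $p_0$ otherwise.*

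*Proof.* **Construction.** Each node of a binary tree carries a *bundle* of positions. At level zero, a bundle is a single data input. At level $j\in\{1,\dots,h-1\}$, it consists of the outputs of $Tj$ *cells*. The root, at level $h$, has one cell. The integers $T$ and $j_0$ are chosen below.

Consider a node with child bundles $Z^0,Z^1$, and let $s^0,s^1$ be the selectors of its level. A *probe* with index $i$ is the three-gate circuit
$$\mathrm{MAX}_2\big(\mathrm{MIN}_2(Z^0_i,s^0),\ \mathrm{MIN}_2(Z^1_i,s^1)\big).$$
A cell is a complete $\mathrm{MAX}_c$ tree of depth $j_0$, each of whose leaves is a $\mathrm{MIN}_2$ of two fresh probes. No parent list repeats a position. For constant $T$ and $j_0$, the number of gates is $\mathcal O(\sum_jj2^{h-j})=\mathcal O(2^h)$.

At each level, draw the probe indices of one node independently and uniformly. Use those same indices at every node of that level.

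**Dependence on the inputs.** A MIN gate with an off selector is on with probability $\epsilon$, whatever its other argument is. Fix the indices. The on/off pattern of the designated bundle at level $j$ is then generated from the pattern of its designated child, by a transition law that does not depend on the address. Hence the output's on-probability takes two values, $p_0$ and $p_1$, according to the state of the designated leaf. It remains to find indices that separate them.

**One cell.** Suppose a fraction $u$ of the designated child bundle is on. Condition on all lower levels, and include the current indices in the randomness. The node's cells are then independent and on with a common probability $G_\epsilon(u)$. This function is nondecreasing in $u$, is a polynomial in $(\epsilon,u)$, and does not otherwise depend on $q$. At $\epsilon=0$, a probe is on with probability $r^2u$, so
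$$G_0(u)=O^{\circ j_0}(r^5u^2).$$
Because $cr>1$, the increasing, strictly concave map $O$ has a positive fixed point $\zeta$ that attracts $(0,1]$. Choose $j_0$ with $G_0(\zeta/2)>3\zeta/4$. Since $G_0(u)\le(cr)^{j_0}u^2$, we can next choose $\xi\in(0,\zeta/4]$ with $G_0(\xi)<\xi/2$. By continuity there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,
$$G_\epsilon(\zeta/2)\ge3\zeta/4,\qquad G_\epsilon(\xi)\le\xi/2.$$

**All levels.** Let $\Phi_j$ be the on-fraction of the designated bundle at level $j<h$. If $\Phi_{j-1}\ge\zeta/2$, Hoeffding's inequality gives $\Phi_j\ge\zeta/2$ except with conditional probability at most $e^{-Tj\xi^2/2}$. If $\Phi_{j-1}\le\xi$, it gives $\Phi_j\le\xi$ with the same error bound. Choose $T$ so that $\sum_{j\ge1}e^{-Tj\xi^2/2}\le\zeta/8$. Starting from $\Phi_0=1$ and $\Phi_0=0$, respectively, we obtain
$$\mathbb Ep_1\ge3\zeta/4-\zeta/8,\qquad \mathbb Ep_0\le\xi/2+\zeta/8\le\zeta/4.$$
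These expectations are over the indices. Some choice of indices therefore has $p_1-p_0\ge\zeta/4$. □

To prove (c), first suppose $k\ge2K_0$. Take the largest $m=2^h$ with $m\le\min\{k/K_0,n\}$. Reserve $2h$ inputs as selectors, leaving $b=M-2h\ge M/2$ data inputs. Circuit $\theta$ connects leaf $l$ of the multiplexer to data input $\theta_l$.

Under $\nu$, the address is uniform and the data are independently uniform on $\{0,\top\}$. All these circuits agree at the zero input. If $\theta,\theta'$ differ at half the leaves, their designated leaves have different states with probability at least $1/4$. Lemma B.2 applies with $v=\zeta^2/64$ and $V=\log(1/\epsilon)$. Since $n\Lambda\ge1$,
$$\mathfrak R_k\gtrsim\min\{1,m\Lambda\}\gtrsim\min\{1,k\Lambda\}.$$
If $k<2K_0$, apply (14) to a single $\mathrm{MAX}_c$ gate, for which $\beta_1=r2^{1-c}$. This gives $\mathfrak R_k\gtrsim\Lambda\gtrsim k\Lambda$. □

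## C Related work

### C.1 Adaptation and aggregation under log loss

The circuit model, the description weights behind (5), and the separation of source error from selection come from AFS. Fast log-loss aggregation in expectation is due to Yang (2000) and Catoni (2004). We use the high-probability method of van der Hoeven et al. (2023). Compton et al. (2026) obtain optimal deviation rates for well-specified finite dictionaries without bounded density ratios. Applied to circuits, these results pay for a full description of the comparator. Our additions are the candidates (3) and (4), their analysis, and the lower bounds.

Louati (2026) treats unrestricted conditional tables, where the worst-case rate scales with the number of input tuples. Doron-Arad et al. (2026) compare outcome and trace supervision for a repeatedly applied stochastic generator. Their unknown is the generator, whereas ours is the arrangement of known gates.

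### C.2 Sampling and sparse approximation

Approximating a mixture by a sample is Maurey's method (Pisier, 1981). Barron and Klusowski (2018) sample paths to control the complexity of deep networks. The exponent $1-s/2$ is familiar from regression over $\ell_s$ balls and hulls (Raskutti et al., 2011; Wang et al., 2014). That literature also supplies the idea of keeping large coefficients and sampling small ones. Bounds that interpolate between $\ell_0$ and $\ell_1$ costs appear in Rigollet and Tsybakov (2011).

A circuit is not a sum of contributions from its gates, so we sample whole executions and use the frequently reached part as a control variate. Avoiding a charge for randomness shared with the prior is related to bits-back coding (Hinton & van Camp, 1993). Consuming seeds in search order is what removes the dependence on the original circuit's size.

### C.3 Noisy computation

Reading rules are finite versions of the decompositions of Kalikow (1990). Evans and Schulman (1999) bound information flow by sums over paths, and Polyanskiy and Wu (2017) bound it by percolation. These results concern a given network. Fathollah Pour and Ashtiani (2023) show that noise makes the sample complexity of recurrent networks logarithmic in sequence length, with a remaining dependence on the number of weights.

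Lemma B.3 draws on the bundles of von Neumann (1956), the constant-redundancy constructions of Pippenger (1985), and the random layers of Makur et al. (2018). Tan et al. (2023) show that larger alphabets raise the tolerable noise. Our lower bound needs linear size throughout the range $cr>1$, which is why we give the construction in full.

## D Limitations

**Range of the rates.** Theorem A.1(a) holds at every noise level, but the rates that are uniform over sizes need $cr\le1$. For operations with replacement noise, this is much more noise than in the experiments of AFS. Theorem B.1(c) shows that the restriction cannot be removed in general. The dependence on $\epsilon$ and $q$ is not claimed to be optimal.

**Range of the lower bounds.** They assume $M\ge n$ and concern specific libraries. At $cr=1$, and for noisy maximum and minimum with $p\ge1/2$, they match the upper exponent only up to an error that vanishes as the vocabulary grows.

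**Computation.** Sketch-AD returns a mixture that need not be a circuit's concept. Its guarantee is statistical, and we give no efficient implementation.
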